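# The Complexity of Model Checking Branching Properties on Petri Nets with Transits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri nets with transits describe a concurrent system together with the data moving through it. The logic Flow-CTL\* constrains their runs in linear time and their data flow in branching time. For safe nets, Finkbeiner, Gieseking, Hecking-Harbusch, and Olderog solved the model checking problem in triple-exponential time, and in double-exponential time for the fragment Flow-CTL. In this paper, we show that these two problems are EXPSPACE-complete and PSPACE-complete, respectively. The space needed is polynomial in the net, and EXPSPACE-hardness holds for one fixed net with three places. We then drop the safeness assumption, for formulas whose run part mentions places only in progress assumptions such as weak fairness and maximality. For these formulas, model checking is Ackermann-complete for Flow-CTL and undecidable for Flow-CTL\*.

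## 1 Introduction

*Petri nets with transits* [2] record, for each transition, how data passes from the consumed tokens to the produced ones. Data flows can start at any time, split, merge, and end. Even a safe net can therefore describe unboundedly many packets in a network or people in a building.

*Flow-CTL\** [1] is a specification language for these nets. Its LTL part selects runs, for example the fair ones. Its CTL\* part states what must and what may happen to the data in a selected run. The main theorem of [1] checks a safe net against Flow-CTL\* in triple-exponential time and against Flow-CTL in double-exponential time. We know of no later improvement, and of no lower bound beyond the PSPACE-hardness inherited from safe Petri nets [2].

We determine the exact complexity of both problems, which saves an exponential in the running time of each. We also treat nets that are not safe. There, LTL with places as atomic propositions is already undecidable [13]. We therefore consider *admissible* formulas, whose run part may mention transitions freely but mentions places only in progress assumptions. These include the weak fairness and maximality assumptions of [1]. The results are as follows.

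| | Flow-CTL | Flow-CTL\* |
|---|---|---|
| Safe nets, bounds of [1] | in 2EXPTIME | in 3EXPTIME |
| Safe nets (Theorems 1 and 2) | **PSPACE-complete** | **EXPSPACE-complete** |
| Arbitrary nets, admissible formulas (Theorem 3) | **Ackermann-complete** | **undecidable** |

All upper bounds come from one construction with three steps. First, each token guesses which properties hold for the data leaving it. Second, each transition checks that these guesses are locally consistent. Third, ranks and two colors ensure that the verification of a guess is not postponed forever. The result is an ordinary Petri net with as many tokens as the original one. It needs no inhibitor arcs, which lets us use it for unbounded nets.

Section 2 illustrates the idea. Sections 3 and 4 fix the model and the logic. Section 5 gives the algorithm for safe nets, Section 6 the matching lower bounds, and Section 7 the results for arbitrary nets. Related work follows in Section 8 and conclusions in Section 9. The appendix contains all proofs.

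## 2 Motivating Example

Consider a building modeled, in the style of [1], by two permanently marked places *hall* and *lab*. Transition *enter* starts a new data flow in *hall* and keeps the flows that are already there. Transition *door* splits each flow in *hall* into a branch that stays and a branch that moves to *lab*. The formula $\mathbb A\,\mathsf{EF}\,\mathit{lab}$ says that everybody who enters can reach the lab.

Many people may share one token in *hall*. Their possibilities depend only on the future of this token. Hence one bit per token, a guess for $\mathsf{EF}\,\mathit{lab}$, serves all of them.

Local consistency of the guesses is not enough. If only *enter* fires, forever, each token in *hall* can justify the guess *true* by pointing to its successor, although nobody reaches the lab. We therefore give each open obligation one of two colors, which it passes on for as long as it is postponed. We require each color to disappear from the net infinitely often. The wrong guess above keeps a color alive forever and is rejected.

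## 3 Petri Nets with Transits

A *Petri net with transits* $\mathcal N$ has finite sets $P$ of places and $T$ of transitions, and an initial marking $\mathit{In}\subseteq P$. Each $t\in T$ has a preset $\mathit{pre}(t)\subseteq P$, a postset $\mathit{post}(t)\subseteq P$, and a *transit relation*
$$\Upsilon(t)\subseteq(\mathit{pre}(t)\cup\{\rhd\})\times \mathit{post}(t).$$
A pair $(\rhd,q)$ starts a data flow in $q$. The net is *safe* if no reachable marking has two tokens on one place. We assume that presets are nonempty. This loses nothing: a transition with an empty preset occurs at most once in a run as defined in [1], so it can be given a fresh marked input place.

An *execution* is a run together with a firing sequence covering it. Concretely, it is a finite or infinite sequence $C_0[e_1\rangle C_1[e_2\rangle\cdots$ of *cuts* and *events*. A cut is a finite set of *tokens*, and each token $b$ lies on a place $\rho(b)$. The cut $C_0$ has one token for each place of $\mathit{In}$. The event $e_i$ is an occurrence of a transition $t_i$. It consumes one token for each place of $\mathit{pre}(t_i)$ and produces a fresh token for each place of $\mathit{post}(t_i)$. Executions need not be maximal, and the last cut of a finite execution is repeated forever. For safe nets, this is the semantics of [1]. For other nets, it is the usual process semantics [16].

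We write $b\to b'$ if an occurrence of some $t$ consumes $b$ and produces $b'$, and $(\rho(b),\rho(b'))\in\Upsilon(t)$. A token without a successor is a *leaf*. A token $b$ produced by an occurrence of $t$ has the *label* $\ell(b)=\{t,\rho(b)\}$. It is a *root* if $(\rhd,\rho(b))\in\Upsilon(t)$. An initial token has the label $\{\rho(b)\}$. Since the successors of a token are produced when it is consumed, we have:

> $(\ast)$ Every infinite path $b_0\to b_1\to\cdots$ of tokens meets all sufficiently late cuts.

The *flow graph* of an execution consists of the labeled tokens and the edges $\to$. In addition, each leaf $b$ has an edge to a new node with the label $\{\rho(b)\}$ and a self-loop. The infinite paths from roots correspond exactly to the traces of the flow chains of [1], including the stuttering of finite chains.

## 4 Flow-CTL\* and Its Fragments

The atomic propositions are $P\cup T$. The syntax of Flow-CTL\* is
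$$\Phi::=\psi\mid\Phi\wedge\Phi\mid\Phi\vee\Phi\mid\psi\rightarrow\Phi\mid\mathbb A\,\varphi ,$$
where $\psi$ is an LTL formula and $\varphi$ is a CTL\* state formula. We write $\Box,\Diamond$ in LTL and $\mathsf E,\mathsf X,\mathsf U$ in CTL\*, with the usual abbreviations $\mathsf A,\mathsf F,\mathsf G$.

An LTL formula is evaluated on the *trace* of an execution. Its $i$-th letter is $\rho(C_i)\cup\{t_i\}$, where $t_i$ is omitted if there is no $i$-th event. A *flow formula* $\mathbb A\,\varphi$ holds if every root satisfies $\varphi$ in the flow graph. We write $\mathcal N\models\Phi$ if every execution satisfies $\Phi$.

In *Flow-CTL*, the path formula $\pi$ of each subformula $\mathsf E\pi$ is $\mathsf X\varphi$, $\varphi_1\mathsf U\varphi_2$, or the negation of one of these, for state formulas $\varphi,\varphi_1,\varphi_2$. In *Flow-CTL⁺*, it is a Boolean combination of such formulas and state formulas.

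A *progress assumption* is an LTL formula
$$\Diamond\Box\bigwedge_{p\in \mathit{pre}(t)}p\;\rightarrow\;\Box\Diamond\bigvee_{t'\in T'}t'\qquad(t\in T,\ T'\subseteq T).$$
Weak fairness is the case $T'=\{t\}$. The two maximality conditions of [1] are equivalent to conjunctions of progress assumptions over all $t$. For interleaving-maximality, take $T'=T$. For concurrency-maximality, take the transitions that share an input place with $t$.

A formula $\Psi\rightarrow\Phi'$ is *admissible* if $\Psi$ is a conjunction of progress assumptions and places occur in $\Phi'$ only inside flow formulas. The premise $\Psi$ may be absent. Admissibility is needed only in Section 7.

## 5 Model Checking Flow-CTL\* on Safe Nets

Fix a net $\mathcal N$ and a formula $\Phi$ with flow subformulas $\mathbb A\,\varphi_1,\dots,\mathbb A\,\varphi_n$. We proceed in three steps:

1. Büchi automata for the path formulas define the *type* of a token.
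2. A Petri net $\mathcal N^>$ guesses and verifies the types of all tokens.
3. An LTL formula $\Phi^>$ reads the values of the flow formulas off these types. It is checked without building $\mathcal N^>$ explicitly.

### 5.1 Types and Ranks for Flow Formulas

For each subformula $\chi=\mathsf E\pi$, regard $\pi$ as an LTL formula over its maximal state subformulas. Let $B_\chi$ be an equivalent nondeterministic Büchi automaton with a single initial state $s_\chi$. It can be constructed in time $2^{O(|\pi|)}$ [3]. Let $Q$ be the disjoint union of the state sets and $\mathit{Acc}\subseteq Q$ the set of accepting states.

If $\Phi$ is in Flow-CTL, we choose automata with at most three states such that *every successor of an accepting state is accepting*. The usual two-state automaton for $\varphi_1\mathsf U\varphi_2$ has this property. The other three forms are safety properties, for which all states can be accepting.

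For the automaton $B_\chi$, the letter of a node of the flow graph is the set of maximal state subformulas of $\pi$ that hold there. The *type* $\tau(b)\subseteq Q$ of a token $b$ contains a state $s$ of $B_\chi$ iff $B_\chi$ accepts, from $s$, the word of some infinite path starting in $b$. In particular, $b$ satisfies $\chi$ iff $s_\chi\in\tau(b)$. The type of a leaf depends only on its label $\ell$ and is denoted by $\mathit{leaf}(\ell)$.

Any label $\ell$ and set $S\subseteq Q$ *evaluate* all state subformulas: atoms are read from $\ell$, and $\chi=\mathsf E\pi$ is true iff $s_\chi\in S$. This yields a letter for each automaton. Let $\mathit{next}(\ell,S,s)$ be the set of successors of $s$ under that letter.

The *pair graph* of an execution has an edge from $(b,s)$ to $(b',s')$ whenever $b\to b'$ are tokens and $s'\in \mathit{next}(\ell(b),\tau(b),s)$. A pair $(b,s)$ is *positive* if $s\in\tau(b)$ and *negative* otherwise. The definitions give:

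> $(\dagger)$ A pair is positive iff it starts an infinite path with infinitely many accepting states, or a finite path to a pair $(b',s')$ where $b'$ is a leaf and $s'\in \mathit{leaf}(\ell(b'))$.

Finite paths may have length zero. By $(\dagger)$, all successors of a negative pair are negative. We certify negative pairs by ranks in the manner of Kupferman and Vardi [4]. Put $R=1$ if $\Phi$ is in Flow-CTL, and $R=2|P||Q|$ otherwise.

**Lemma 1 (Bounded Ranks).** *Let $\mathcal N$ be safe or let $\Phi$ be in Flow-CTL. In every execution, the negative pairs can be given ranks in $\{0,\dots,R\}$ such that ranks do not increase along edges, pairs with an accepting state have even rank, and no infinite path of negative pairs has only even ranks.*

### 5.2 From Petri Nets with Transits to Annotated Nets

An *annotation* of a place $p$ is a tuple $a=(\ell,S,r,O_0,O_1)$ consisting of

- a label $\ell$ of the form $\{p\}$ or $\{t,p\}$,
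- a guessed type $S\subseteq Q$,
- a ranking $r:Q\setminus S\to\{0,\dots,R\}$ that is even on accepting states, and
- sets $O_0,O_1\subseteq Q\cup\{\star\}$ of obligations of color $0$ and color $1$.

A state $s$ is *pending* in $a$ if $s\in S\setminus\mathit{Acc}$, or if $s\notin S$ and $r(s)$ is even. The symbol $\star$ is the obligation to consume the token. We admit two kinds of annotations:

- *busy* ones, where $O_0\cup O_1$ consists exactly of $\star$ and the pending states;
- *idle* ones, where $O_0=O_1=\emptyset$ and $S=\mathit{leaf}(\ell)$.

The components of an annotation $a'$ are written with primes. We say that $(a',s')$ *inherits from* $(a,s)$ if either $s'\notin O_0'\cup O_1'$, or $s\in O_c$ implies $s'\in O'_c$ for both colors $c$.

**Definition 1 (Annotated Net).** The places of $\mathcal N^>$ are the annotations. An initial marking has, for each $p\in\mathit{In}$, one token on some annotation with label $\{p\}$.

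The transitions are triples $(t,\alpha,\alpha')$. The map $\alpha$ assigns to each $p\in\mathit{pre}(t)$ a busy annotation of $p$. The map $\alpha'$ assigns to each $q\in\mathit{post}(t)$ an annotation with label $\{t,q\}$. The images of $\alpha$ and $\alpha'$ are the preset and the postset. For each $p\in\mathit{pre}(t)$, with $a=\alpha(p)$ and $\mathit{Succ}=\{\alpha'(q)\mid(p,q)\in\Upsilon(t)\}$, we require:

- **(end)** If $\mathit{Succ}=\emptyset$, then $S=\mathit{leaf}(\ell)$.
- **(pos)** If $\mathit{Succ}\neq\emptyset$, then for each $s\in S$ there are $a'\in\mathit{Succ}$ and $s'\in\mathit{next}(\ell,S,s)\cap S'$ such that $(a',s')$ inherits from $(a,s)$.
- **(neg)** For all $s\in Q\setminus S$, $a'\in\mathit{Succ}$, and $s'\in\mathit{next}(\ell,S,s)$, we have $s'\notin S'$ and $r'(s')\le r(s)$, and $(a',s')$ inherits from $(a,s)$.

An execution of $\mathcal N^>$, from any of its initial markings, is thus an execution of $\mathcal N$ with annotated tokens. Let $Z_c$ be the set of annotations with $O_c\ne\emptyset$. The execution is *clearing* if $Z_0$ is empty of tokens in infinitely many cuts, and so is $Z_1$.

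**Lemma 2 (Correctness of the Annotations).**

1. *In a clearing execution of $\mathcal N^>$, the guessed type of each token $b$ equals $\tau(b)$.*
2. *If $\mathcal N$ is safe or $\Phi$ is in Flow-CTL, then every execution of $\mathcal N$ can be annotated to give a clearing execution of $\mathcal N^>$.*

### 5.3 From Flow Formulas to Invariants

The trace of an execution of $\mathcal N^>$ is that of the underlying execution of $\mathcal N$, extended by propositions $\mathit{bad}_1,\dots,\mathit{bad}_n$. The proposition $\mathit{bad}_j$ holds directly after $(t,\alpha,\alpha')$ iff, for some $(\rhd,q)\in\Upsilon(t)$, the label and guessed type of $\alpha'(q)$ evaluate $\varphi_j$ to false. It holds nowhere else. Both the trace and the clearing condition depend only on the sequence of markings and transitions of $\mathcal N^>$.

Let $\Phi^>$ be the LTL formula obtained from $\Phi$ by replacing each $\mathbb A\,\varphi_j$ with $\Box\neg\mathit{bad}_j$.

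**Lemma 3 (Correctness of the Reduction).** *Let $\mathcal N$ be safe or let $\Phi$ be in Flow-CTL. Then $\mathcal N\models\Phi$ iff every clearing firing sequence of $\mathcal N^>$ satisfies $\Phi^>$.*

The net $\mathcal N^>$ has many places. If $\mathcal N$ is safe, however, each of its reachable markings is a list of at most $|P|$ annotations.

**Theorem 1.** *For a safe Petri net with transits $\mathcal N$ and a Flow-CTL\* formula $\Phi$, one can decide $\mathcal N\models\Phi$ in space $|\mathcal N|^{O(1)}\cdot2^{O(|\Phi|)}$. For Flow-CTL, space $(|\mathcal N|+|\Phi|)^{O(1)}$ suffices.*

In particular, the running time is single-exponential in the net for both logics.

## 6 Lower Bounds for Safe Nets

PSPACE-hardness already follows from reachability in safe nets [2]. The next lemma shows that the data flow alone causes it as well.

**Lemma 4 (Hardness for a Fixed Formula).** *There is a fixed Flow-CTL formula for which model checking is PSPACE-hard on safe nets with a single reachable marking.*

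For Flow-CTL\*, one splitting place suffices. The execution spells out a computation of a Turing machine, and a flow chain selects a later tape cell by leaving this place.

**Lemma 5 (Hardness for a Fixed Net).** *There is a fixed safe net with three places for which model checking Flow-CTL⁺ formulas of the form $\mathbb A\,\varphi$ is EXPSPACE-hard.*

Together with Theorem 1, the two lemmas settle the safe case.

**Theorem 2.** *Model checking safe Petri nets with transits is PSPACE-complete for Flow-CTL. It is EXPSPACE-complete for Flow-CTL⁺ and for Flow-CTL\*.*

## 7 Model Checking Arbitrary Nets

For Flow-CTL, Lemma 3 does not require safeness. For admissible formulas, it leads to the following problem, whose decidability is due to Jančar [9]. We include a proof to make the cost of the reduction explicit.

**Lemma 6 (Recurrent Emptiness).** *Given a Petri net, an initial marking, and sets of places $Z_1,\dots,Z_k$ with $k\geq1$, consider whether some infinite firing sequence leaves each $Z_j$ empty infinitely often. This problem reduces in elementary time to Petri net reachability.*

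Petri net reachability belongs to the class ACKERMANN [10] and is hard for it [11, 12]. As usual, completeness for this class refers to primitive recursive reductions [17].

For Flow-CTL\*, the bound on the ranks in Lemma 1 depends on the number of tokens. Without such a bound, ranks can serve as addresses of stack cells, and decidability is lost.

**Theorem 3.** *On arbitrary Petri nets with transits, model checking is*

1. *Ackermann-complete for admissible Flow-CTL formulas, and hard already for $\mathbb A\,\mathsf{EG}\,\neg\mathit{done}$;*
2. *undecidable for a fixed admissible Flow-CTL\* formula.*

## 8 Related Work

Closest to this paper is [1], which introduces Flow-CTL\* and the strategy of reducing it to LTL on Petri nets. That reduction follows one guessed flow tree per flow formula. It turns an explicitly constructed Büchi automaton into a subnet and then applies a general LTL model checker. We keep the strategy but store the automaton information in the tokens. The linear-time logic Flow-LTL has a single-exponential algorithm on safe nets [2].

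PSPACE bounds are known for related logics on partial orders. Examples are local temporal logics on Mazurkiewicz traces [8] and propositional dynamic logic on existentially bounded message sequence charts [6, 7]. Our upper bounds use established tools. The ranks are those of Kupferman and Vardi [4], with cuts in place of levels. The colors are a variant of the breakpoint construction of Miyano and Hayashi [5]. Bollig, Kuske, and Meinecke [6] also use two colors to exclude endlessly postponed obligations.

Comparing binary addresses of tape cells is a standard method for EXPSPACE lower bounds [14]. Johannsen and Lange [15] compare addresses in CTL⁺ to prove the hardness of its satisfiability problem.

Decidability results for temporal logics on the firing sequences and reachability graphs of unbounded nets are surveyed in [13]. The branching in Theorem 3 is of a different kind, since it follows the data within one run. Our proof of Lemma 6 uses the embedding of firing sequences due to Jančar [9] and Leroux [18]. The undecidability proof combines ordinal progress measures [20] with the linked lists that make Petri nets with pairs of data values undecidable (cf. [19]). In our setting, tokens carry no such values, and the formula induces them.

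## 9 Conclusion

On safe Petri nets with transits, model checking is PSPACE-complete for Flow-CTL and EXPSPACE-complete for Flow-CTL\*, and the space is polynomial in the net in both cases. On arbitrary nets and for admissible formulas, Flow-CTL is Ackermann-complete and Flow-CTL\* is undecidable. The undecidability proof uses one weak fairness assumption. We leave open whether Flow-CTL\* is decidable on arbitrary nets when the run part mentions no places at all.

## References

1. Finkbeiner, B., Gieseking, M., Hecking-Harbusch, J., Olderog, E.-R.: Model checking branching properties on Petri nets with transits. In: Proc. of ATVA (2020). Full version: arXiv:2007.07235
2. Finkbeiner, B., Gieseking, M., Hecking-Harbusch, J., Olderog, E.-R.: Model checking data flows in concurrent network updates. In: Proc. of ATVA (2019). Full version: arXiv:1907.11061
3. Vardi, M.Y., Wolper, P.: Reasoning about infinite computations. Inf. Comput. 115(1) (1994)
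4. Kupferman, O., Vardi, M.Y.: Weak alternating automata are not that weak. ACM Trans. Comput. Log. 2(3) (2001)
5. Miyano, S., Hayashi, T.: Alternating finite automata on ω-words. Theor. Comput. Sci. 32 (1984)
6. Bollig, B., Kuske, D., Meinecke, I.: Propositional dynamic logic for message-passing systems. Log. Methods Comput. Sci. 6(3) (2010)
7. Mennicke, R.: Propositional dynamic logic with converse and repeat for message-passing systems. Log. Methods Comput. Sci. 9(2) (2013)
8. Gastin, P., Kuske, D.: Uniform satisfiability in PSPACE for local temporal logics over Mazurkiewicz traces. Fundam. Inform. 80 (2007)
9. Jančar, P.: Decidability of a temporal logic problem for Petri nets. Theor. Comput. Sci. 74(1) (1990)
10. Leroux, J., Schmitz, S.: Reachability in vector addition systems is primitive-recursive in fixed dimension. In: Proc. of LICS (2019)
11. Czerwiński, W., Orlikowski, Ł.: Reachability in vector addition systems is Ackermann-complete. In: Proc. of FOCS (2021)
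12. Leroux, J.: The reachability problem for Petri nets is not primitive recursive. In: Proc. of FOCS (2021)
13. Esparza, J., Nielsen, M.: Decidability issues for Petri nets. BRICS Report RS-94-8 (1994). See also arXiv:2411.01592
14. Sistla, A.P., Vardi, M.Y., Wolper, P.: The complementation problem for Büchi automata with applications to temporal logic. Theor. Comput. Sci. 49 (1987)
15. Johannsen, J., Lange, M.: CTL⁺ is complete for double exponential time. In: Proc. of ICALP (2003)
16. Goltz, U., Reisig, W.: The non-sequential behaviour of Petri nets. Inf. Control 57 (1983)
17. Schmitz, S.: Complexity hierarchies beyond Elementary. ACM Trans. Comput. Theory 8(1) (2016)
18. Leroux, J.: Vector addition system reachability problem: a short self-contained proof. In: Proc. of POPL (2011)
19. Lasota, S.: Decidability border for Petri nets with data: WQO dichotomy conjecture. In: Proc. of Petri Nets (2016)
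20. Klarlund, N.: Progress measures for complementation of ω-automata with applications to temporal logic. In: Proc. of FOCS (1991)

# Appendix

Throughout, a vertex counts as its own ancestor and descendant.

## A Proofs for the Model Checking Procedure

**Proof (Bounded Ranks, Lemma 1).** By $(\dagger)$, no path of negative pairs has infinitely many accepting states. For Flow-CTL, give rank $0$ to pairs with an accepting state and rank $1$ to the others. The three properties follow because $\mathit{Acc}$ is closed under successors.

Otherwise, $\mathcal N$ is safe. Let $G_0$ be the graph of negative pairs, which is acyclic and finitely branching. For $i\ge0$:

- Remove from $G_{2i}$ all vertices with finitely many descendants in $G_{2i}$. They get rank $2i$, and the remainder is $G_{2i+1}$.
- Remove from $G_{2i+1}$ all vertices that reach no pair with an accepting state in $G_{2i+1}$. They get rank $2i+1$, and the remainder is $G_{2i+2}$.

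Suppose that $G_{2i+1}$ is nonempty. By finite branching, each of its vertices has a successor in it. Some vertex reaches no accepting state in $G_{2i+1}$, since otherwise we could build a path with infinitely many accepting states. This vertex starts an infinite path of constant rank $2i+1$.

If $G_{R+1}$ were nonempty, we would obtain $|P||Q|+1$ disjoint infinite paths, of ranks $1,3,\dots,R+1$. By $(\ast)$, one cut would carry a pair from each of them. But a cut of a safe net carries at most $|P||Q|$ pairs. Thus every vertex gets a rank of at most $R$.

A vertex is removed together with all its remaining successors, so ranks do not increase along edges. A pair with an accepting state never gets an odd rank. Finally, an infinite path of even ranks would eventually have a constant rank $2i$. Its vertices of this rank would have infinitely many descendants in $G_{2i}$, a contradiction. ∎

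**Proof (Correctness of the Annotations, Lemma 2).**

*Part 1.* Fix a clearing execution, and write $S(b)$ for the guessed type of $b$. We begin with two observations.

(a) *Every leaf $b$ has $S(b)=\mathit{leaf}(\ell(b))$.* For an idle token, this holds by definition. A busy token lies on $Z_0$ or $Z_1$ because of $\star$. It is therefore eventually consumed, and (end) applies.

(b) *There is no infinite sequence $(b_k,s_k)_{k\geq0}$ with $b_k\to b_{k+1}$ in which every $s_k$ is pending and each pair inherits from its predecessor.* Otherwise all $b_k$ are consumed and hence busy. Then $s_0$ has some color $c$, which all $s_k$ inherit. By $(\ast)$, $Z_c$ is marked in all late cuts, a contradiction.

We show by induction on $\chi=\mathsf E\pi$ that $S(b)$ and $\tau(b)$ agree on the states of $B_\chi$, for all $b$. For such a state $s$, the set $\mathit{next}(\ell,S,s)$ depends on $S$ only through proper subformulas of $\chi$. By the induction hypothesis, (pos) and (neg) therefore refer to the actual edges of the pair graph.

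Let $s\in S(b)$. Repeated use of (pos) gives a path $(b_k,s_k)$ from $(b,s)$ on which $s_k\in S(b_k)$ and each pair inherits from its predecessor. Either the path ends at a leaf, where (a) applies, or it is infinite. In the second case, it has infinitely many accepting states by (b). In both cases, $(\dagger)$ gives $s\in\tau(b)$.

Let $s\notin S(b)$, and suppose that $s\in\tau(b)$. Take a path $(b_k,s_k)$ as in $(\dagger)$. By (neg), $s_k\notin S(b_k)$ throughout, ranks do not increase, and each pair inherits from its predecessor. By (a), the path cannot be finite. Its rank is therefore eventually constant. This rank is even because accepting states occur infinitely often. So all late states are pending, contradicting (b).

*Part 2.* Give each token its label, its true type, and the ranks from Lemma 1. Tokens that are never consumed are leaves, and we make them idle. All other tokens will be busy. It remains to choose their colors.

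Call a positive pair a *target* if its state is accepting or its token is a leaf. By $(\dagger)$, each positive pair reaches a target through positive pairs. For each positive pair whose token is not a leaf, select a positive successor. If the pair is not a target, select one that is closer to a target.

Define a graph $D$. Its vertices are the pairs $(b,x)$ where $b$ is consumed and $x$ is $\star$ or a pending state of $b$. Its edges are the selected edges and the edges of negative pairs, as far as they join vertices of $D$. This graph has no infinite path. On positive vertices, the distance to a target decreases. On negative vertices, all ranks are even and Lemma 1 applies. By König's lemma, each vertex has finitely many descendants.

A vertex is *born* at the index of the first cut containing its token. Only finitely many vertices are born up to any given time, and all their tokens are eventually consumed. Hence there are $0=n_0<n_1<\cdots$ such that no descendant of a vertex born at time at most $n_k$ has its token in $C_{n_{k+1}}$.

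Give the vertices born in $(n_k,n_{k+1}]$ the *base color* $k\bmod2$, and those born at time $0$ the base color $0$. Put $x$ into the set $O_c$ of $b$ iff $(b,x)$ has an ancestor in $D$ with base color $c$.

Every consumed token now has a busy annotation, and colors are inherited along the edges of $D$. Condition (end) holds because the types are the true ones. The selected successors witness (pos). Condition (neg) follows from $(\dagger)$ and Lemma 1. Finally, if the token of a vertex lies in $C_{n_{k+1}}$, then all its ancestors are born in $(n_k,n_{k+1}]$. Only the color $k\bmod2$ occurs in this cut, so the execution is clearing. ∎

**Proof (Correctness of the Reduction, Lemma 3).** By Lemma 2(1), a clearing execution satisfies $\Box\neg\mathit{bad}_j$ iff all its roots satisfy $\varphi_j$. Hence it satisfies $\Phi^>$ iff the underlying execution of $\mathcal N$ satisfies $\Phi$. By Lemma 2(2), every execution of $\mathcal N$ underlies a clearing one. Every firing sequence of $\mathcal N^>$ comes from an execution, obtained by choosing the consumed tokens arbitrarily. ∎

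**Proof (Theorem 1).** Put $m=|\Phi|$ for Flow-CTL and $m=2^{|\Phi|}$ otherwise. Below, "polynomial" means polynomial in $|\mathcal N|$ and $m$.

The automata $B_\chi$ can be built in polynomial time. So can each set $\mathit{leaf}(\ell)$, by bottom-up Büchi emptiness tests on a graph with two nodes. An annotation has polynomial size, and a reachable marking of $\mathcal N^>$ consists of at most $|P|$ annotations. A transition of $\mathcal N^>$ can be guessed and checked against Definition 1 in polynomial time.

The Büchi automaton for $\neg\Phi^>$ can be explored on the fly in space polynomial in $|\Phi|$ [3]. Consider its product with the marking graph of $\mathcal N^>$. We add a flag that can be set at any time and after which the marking only stutters. This accounts for finite firing sequences.

By Lemma 3, $\mathcal N\not\models\Phi$ iff this finite product has a reachable closed walk of positive length that visits an accepting state, a marking empty on $Z_0$, and a marking empty on $Z_1$. Such a walk can be guessed while storing a constant number of product states and three bits. Savitch's theorem gives a deterministic algorithm in polynomial space. ∎

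## B Proofs of the Lower Bounds for Safe Nets

**Proof (Hardness for a Fixed Formula, Lemma 4).** We reduce from the PSPACE-complete universality problem for nondeterministic finite automata over $\{a,b\}$ with one initial state $y_0$.

The places are the states of the automaton and a new place $z$. All are initially marked. The transitions $\mathit{new},a,b,\mathit{stop}$ consume and reproduce all tokens, so only one marking is reachable. The transits are as follows:

- $\mathit{new}$ has only $(\rhd,y_0)$;
- $a$ and $b$ have the corresponding edges of the automaton;
- $\mathit{stop}$ has $(y,y)$ for each final state $y$;
- in addition, $a$, $b$, and $\mathit{stop}$ have $(p,z)$ for every place $p$.

Consider the formula $\mathbb A\,(\mathsf{EF}\,\mathit{stop}\rightarrow\mathsf{EF}(\mathit{stop}\wedge\neg z))$. A root satisfies $\mathsf{EF}\,\mathit{stop}$ iff the events after it begin with $w\,\mathit{stop}$ for some $w\in\{a,b\}^*$. No path leaves the place $z$ once it has entered it. Hence such a root satisfies $\mathsf{EF}(\mathit{stop}\wedge\neg z)$ iff $w$ is accepted. Every $w$ occurs in some execution, so the net satisfies the formula iff the automaton is universal. ∎

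**Proof (Hardness for a Fixed Net, Lemma 5).** Fix a deterministic one-tape Turing machine that decides an EXPSPACE-complete language in exponential space. Writing its configurations one after another gives the following standard description.

There are a fixed alphabet $\Gamma$, containing a separator $\#$, a blank $\sqcup$, and a symbol $\mathit{acc}$, and a fixed map $f:\Gamma^3\to\Gamma$. From an input, one computes in polynomial time a number $n\ge1$ in unary and a word $u=u_0\cdots u_{|u|-1}$ with $|u|\le K=2^n$. The input is accepted iff $\mathit{acc}$ occurs in the sequence defined by
$$c_0\cdots c_K=u\,{\sqcup}^{K-|u|}\,\#,\qquad c_{j+K+1}=f(c_j,c_{j+1},c_{j+2})\quad(j\geq0).\tag{1}$$

*The net.* The places are $\mathit{init},p,q$, and only $\mathit{init}$ is marked. A transition $\mathit{start}$ has preset $\{\mathit{init}\}$, postset $\{p,q\}$, and the transit $(\rhd,p)$. Each letter of $\Gamma\uplus\{\mathtt0,\mathtt1\}$ is a transition with preset and postset $\{p,q\}$ and transits $(p,p),(p,q),(q,q)$. This net is safe.

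A nonempty execution is $\mathit{start}$ followed by a finite or infinite word $w$. It has one root. Each path from the root reads $w$ and may switch once from $p$ to $q$. Write $\langle i\rangle\varphi$ for $(\mathsf{EX})^i\varphi$. For a letter $x$, the formula $\langle i\rangle x$ says that $x$ occurs $i$ positions later in $w$.

*The formula.* We force $w$ to consist of blocks of length $h=n+3$. Block $j$ holds a symbol of $\Gamma$ followed by the $n+2$ bits of $j\bmod4K$, least significant bit first. Let $\mathit{sym}=\bigvee_{x\in\Gamma}x$. For $r\in\mathbb Z_4$ with low bit $r_0$ and high bit $r_1$, let
$$\mathit{row}_r=\mathit{sym}\wedge\langle n+1\rangle r_0\wedge\langle n+2\rangle r_1 .$$
Let $\theta$ be the conjunction of $\mathsf{EF}\,\mathit{acc}$ and the following formulas, where $\oplus$ is exclusive or:

$$\mathit{sym}\wedge\mathsf{AG}\Big(\mathit{sym}\rightarrow\langle h\rangle\mathit{sym}\wedge\bigwedge_{i=1}^{n+2}\langle i\rangle(\mathtt0\vee\mathtt1)\Big),\tag{2}$$

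$$\bigwedge_{i=1}^{n+2}\langle i\rangle\mathtt0\;\wedge\;\mathsf{AG}\Big(\mathit{sym}\rightarrow\bigwedge_{i=1}^{n+2}\Big(\langle h+i\rangle\mathtt1\leftrightarrow\big(\langle i\rangle\mathtt1\oplus\bigwedge_{1\le k<i}\langle k\rangle\mathtt1\big)\Big)\Big),\tag{3}$$

$$\bigwedge_{j<|u|}\langle jh\rangle u_j\;\wedge\;\langle|u|h\rangle\,\mathsf E\Big(\big(\mathit{sym}\rightarrow({\sqcup}\wedge\mathit{row}_0)\big)\ \mathsf U\ (\#\wedge\mathit{row}_1)\Big),\tag{4}$$

$$\mathsf{AG}\bigwedge_{r\in\mathbb Z_4}\ \bigwedge_{x,y,z\in\Gamma}\Big(\big(p\wedge\mathit{row}_r\wedge x\wedge\langle h\rangle y\wedge\langle2h\rangle z\big)\rightarrow\mathsf E\,\pi_{r,f(x,y,z)}\Big).\tag{5}$$

Here
$$\pi_{r,c}=\Big((p\wedge\neg\mathit{row}_{r+2})\ \mathsf U\ (q\wedge\mathit{row}_{r+1}\wedge\langle h\rangle c)\Big)\wedge\bigwedge_{i=1}^{n}\Big(\langle i\rangle\mathtt1\leftrightarrow\big(p\ \mathsf U\ (q\wedge\langle i\rangle\mathtt1)\big)\Big).$$

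*Correctness.* Evaluate $\theta$ at the $p$-token of the first letter of $w$. Formulas (2) and (3) say that $w$ is an infinite sequence of correctly numbered blocks. Formula (4) then says that the symbols of blocks $0,\dots,K$ are as in (1).

Consider a path from the $p$-token at the beginning of block $j$, where $\mathit{row}_r$ holds. The first conjunct of $\pi_{r,c}$ says that the path enters $q$ at the beginning of a block $j'$ with $\lfloor j'/K\rfloor=\lfloor j/K\rfloor+1$, and that block $j'+1$ has the symbol $c$. The second conjunct then says that $j'\equiv j\pmod K$. Thus $\mathsf E\,\pi_{r,c}$ holds iff block $j+K+1$ has the symbol $c$, and (5) expresses the recurrence in (1).

It follows that the net violates $\mathbb A\,\neg\mathsf{EX}(p\wedge\theta)$ iff the input is accepted. This is a Flow-CTL⁺ formula computable in polynomial time, and EXPSPACE is closed under complement. ∎

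**Proof (Theorem 2).** Theorem 1 gives the upper bounds, since Flow-CTL⁺ is a fragment of Flow-CTL\*. Lemmas 4 and 5 give the lower bounds. ∎

## C Proofs for Arbitrary Nets

**Proof (Recurrent Emptiness, Lemma 6).** Let the net have $d$ places and the initial marking $M_{\mathit{in}}$. Write $\to^*$ for reachability between markings, and $\to^+$ for reachability in at least one step. Both relations are preserved when the same nonnegative vector is added to both sides.

A *scheme* is a family of markings $A^i_j$, for $0\le i\le d+1$ and $1\le j\le k+1$, such that the following hold whenever the indices are in range:

- **(S1)** $M_{\mathit{in}}\to^*A^0_1$, $\;A^i_j\to^+A^i_{j+1}$, and $A^i_{k+1}\to^*A^{i+1}_1$.
- **(S2)** $A^i_j$ is empty on $Z_j$, $\;A^0_j\le A^i_j$, and $A^i_1\le A^i_{k+1}\le A^{i+1}_1$.
- **(S3)** $2A^i_j-A^0_j\to^*2A^i_{j+1}-A^0_{j+1}$.

We show that the desired firing sequence exists iff a scheme exists.

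*From a sequence to a scheme.* Associate with a finite firing sequence $\sigma=M_0[t_1\rangle\cdots[t_n\rangle M_n$ the word $(M_0,t_1)\cdots(M_{n-1},t_n)$. Write $\sigma\trianglelefteq\sigma'$ if the first and last markings of $\sigma'$ dominate those of $\sigma$, and the word of $\sigma$ embeds as a subsequence into that of $\sigma'$ with equal transitions and dominating markings. By the lemmas of Dickson and Higman, $\trianglelefteq$ is a well-quasi-order.

If $\sigma\trianglelefteq\sigma'$, then $\sigma'$ factors as $\eta_0t_1\eta_1\cdots t_n\eta_n$, where $\eta_h$ leads from $M_h+v_h$ to $M_h+v_{h+1}$ for vectors $v_0,\dots,v_{n+1}\ge0$. Firing $\eta_h$ twice leads from $M_h+2v_h$ via $M_h+v_h+v_{h+1}$ to $M_h+2v_{h+1}$. Hence
$$M_0+2v_0\to^*M_n+2v_{n+1}.\tag{6}$$

Now take a sequence that leaves each $Z_j$ empty infinitely often. By Dickson's lemma, it has infinitely many positions at which $Z_1$ is empty and whose markings form a nondecreasing chain. Thin them out so that, strictly between any two consecutive ones, $Z_2,\dots,Z_k$ are empty at increasing positions. This divides a suffix into *rounds*. Each round consists of $k$ nonempty segments, and the $j$-th segment starts with $Z_j$ empty.

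Since $\trianglelefteq$ is a well-quasi-order, there are $d+2$ rounds, in temporal order, such that the first embeds segment by segment into all the others. Let $A^i_1,\dots,A^i_{k+1}$ be the endpoints of the segments of the $i$-th of these rounds, counting from $0$. Then (S1) and (S2) hold, and (6) gives (S3).

*From a scheme to a sequence.* Put $w_i=A^i_{k+1}-A^i_1$. The vectors $w_1,\dots,w_{d+1}$ are linearly dependent. So we can fix $i\ge1$ such that $w_i$ lies in the rational span of $w_0,\dots,w_{i-1}$. Put $B_j=A^0_j$ and $g_j=A^i_j-A^0_j\ge0$. For $j\le k$, both vectors vanish on $Z_j$.

By (S1), $B_j\to^*B_j+g_j$ for all $j\le k+1$. In particular, $B_1+2g_1$ is reachable. For $j\le k$, (S3) and (S1) give
$$B_j+2g_j\;\to^*\;B_{j+1}+2g_{j+1}\;\to^*\;B_j+g_j+2g_{j+1}.$$
For $n\ge2$, using this whole sequence $n-2$ times and then its first half yields
$$B_j+ng_j\to^*B_{j+1}+2(n-1)g_{j+1}.$$
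Thus, from $B_1+ng_1$ with $n\geq2$, we can pass through markings that are empty on $Z_1,\dots,Z_k$ in turn, and then reach $B_{k+1}+n'g_{k+1}$ for any sufficiently large $n'$.

It remains to return to a marking $B_1+n''g_1$ with $n''\ge2$. Let $u_1,\dots,u_{2i}\ge0$ be the consecutive differences in the chain
$$A^0_1\le A^0_{k+1}\le A^1_1\le A^1_{k+1}\le\dots\le A^i_1 .$$
They sum to $g_1$ and include $w_0=u_1,w_1,\dots,w_{i-1}$. By (S1), each $u_h$ is the effect of a firing sequence enabled at $B_1+u_1+\dots+u_{h-1}$.

We have $B_{k+1}=B_1+u_1$, and $g_{k+1}=g_1+w_i-u_1$ lies in the rational span of the $u_h$. Choose $n'$ to be a multiple of the denominators involved. Then
$$B_1\;\le\;B_{k+1}+n'g_{k+1}\;=\;B_1+\sum_hz_hu_h\qquad\text{with } z_h\in\mathbb Z .$$
Take $n''\ge2$ larger than all $z_h$. For $h=1,\dots,2i$ in order, fire the sequence with effect $u_h$ exactly $n''-z_h$ times. Each sequence is enabled, because all effects are nonnegative and each earlier sequence has been fired at least once. We arrive at $B_1+n''g_1$ after at least one step. Repeating the whole procedure forever gives the desired sequence.

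*Reduction to reachability.* For each reachability statement in (S1) and (S3), take a working copy of the net, a passive copy of its places, and a place counting the fired transitions. A first phase puts an arbitrary marking on each working copy and the same marking on its passive copy. A second phase runs the working copies.

A scheme exists iff this net can reach a set of markings defined by an existential Presburger formula of polynomial size. Such a set can be converted in elementary time into a finite union of linear sets. A third phase chooses one of these sets and subtracts its base once and its periods arbitrarily often. It remains to ask whether all tokens can be removed in this way, which is a reachability question. ∎

**Proof (Theorem 3, Part 1).**

*Upper bound.* Let $\Phi=\Psi\rightarrow\Phi'$ be an admissible Flow-CTL formula. By Lemma 3, $\mathcal N\not\models\Phi$ iff some clearing firing sequence of $\mathcal N^>$ satisfies $\Psi\wedge\neg(\Phi')^>$. We construct $\mathcal N^>$ explicitly, in elementary time.

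A progress assumption is equivalent to
$$\bigvee_{p\in\mathit{pre}(t)}\Box\Diamond\neg p\;\;\vee\;\;\Box\Diamond\bigvee_{t'\in T'}t'.$$
Enumerate all choices of an initial marking and of one disjunct per assumption. A disjunct $\Box\Diamond\neg p$ says that the set of annotations of $p$ is empty of tokens infinitely often. The other chosen disjuncts and $\neg(\Phi')^>$ form an LTL formula $\psi$ over $T\cup\{\mathit{bad}_1,\dots,\mathit{bad}_n\}$. Over these propositions, the first letter of a trace is empty, and each transition of $\mathcal N^>$ determines the letter it contributes.

To account for finite sequences, add a marked place $\mathit{on}$ that every transition consumes and reproduces. Add a transition moving its token to a new place $\mathit{off}$, and a transition looping on $\mathit{off}$. Both contribute the empty letter.

Now synchronize the net with a Büchi automaton for $\psi$, using one place per state. Start it in a state reached from an initial state by the empty letter, again enumerating all choices. Acceptance means that the places of the nonaccepting states are all empty infinitely often.

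All requirements, including the clearing condition, now have the form of Lemma 6. We obtain elementarily many reachability instances of elementary size. By [10], the problem is in ACKERMANN.

*Lower bound.* Reachability in vector addition systems with states is Ackermann-hard [11, 12]. We may assume unit updates and that the initial and final counter values are zero. Encode the control states as places, and add a transition that removes the control token from the final state. This gives a net with nonempty presets and a single initial token, on a place $s$. The question is whether the empty marking is reachable.

Move the initial token to a new place $\mathit{init}$. Add a transition from $\mathit{init}$ to $s$ with the transit $(\rhd,s)$. Add a new place $\mathit{done}$ to the postset of every other transition $t$, and put $\Upsilon(t)=\mathit{pre}(t)\times\mathit{post}(t)$.

A nonempty execution has one root, and all later tokens descend from it. Among these descendants, the leaves are exactly the tokens that are never consumed. They include all tokens on $\mathit{done}$. By König's lemma, the root satisfies $\mathsf{AF}\,\mathit{done}$ iff the execution is finite and ends with tokens on $\mathit{done}$ only. Hence $\mathbb A\,\mathsf{EG}\,\neg\mathit{done}$ is violated iff the original net can reach the empty marking. ACKERMANN is closed under complement. ∎

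**Proof (Theorem 3, Part 2).** A two-stack machine has instructions $(q,\mathrm{push}_i\,x,q')$ and $(q,\mathrm{pop}_i\,x,q')$ with $i\in\{1,2\}$ and $x\in\{0,1\}$. A pop requires $x$ to be on top of stack $i$. It is undecidable whether a state $q_f$ is reachable from a state $q_0$ with initially empty stacks. We add loops at $q_f$ that pop any symbol. Then $q_f$ is reachable iff it is reachable with empty stacks.

*The net.* The places are the machine states and those named in the following table. Only $\mathit{init}$ is marked. In the last two rows, $c$ stands for the place $\mathit{cell}_{i,x}$.

| Transition | Preset | Postset | Transits |
|---|---|---|---|
| $\mathit{start}$ | $\mathit{init}$ | $\mathit{gen}$ | $(\rhd,\mathit{gen})$ |
| $\mathit{more}$ | $\mathit{gen}$ | $\mathit{gen},\mathit{pool}$ | $(\mathit{gen},\mathit{gen}),(\mathit{gen},\mathit{pool})$ |
| $\mathit{ready}$ | $\mathit{gen}$ | $\mathit{wait},\mathit{top}_1,\mathit{top}_2$ | $(\mathit{gen},\mathit{top}_1),(\mathit{gen},\mathit{top}_2)$ |
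| $\mathit{begin}$ | $\mathit{wait}$ | $q_0,\mathit{load}$ | none |
| $\mathit{finish}$ | $q_f,\mathit{load}$ | $\mathit{wait}$ | none |
| $\mathit{fail}$ | $\mathit{load}$ | empty | none |
| $(q,\mathrm{push}_i\,x,q')$ | $q,\mathit{top}_i,\mathit{pool}$ | $q',\mathit{top}_i,c,\mathit{load}$ | $(\mathit{pool},\mathit{top}_i),(\mathit{pool},c),(\mathit{top}_i,c)$ |
| $(q,\mathrm{pop}_i\,x,q')$ | $q,\mathit{top}_i,c,\mathit{load}$ | $q',\mathit{top}_i,\mathit{pool}$ | $(\mathit{top}_i,\mathit{pool}),(c,\mathit{top}_i),(c,\mathit{pool})$ |

Call the tokens on the places $\mathit{cell}_{i,x}$ *cells*. As long as $\mathit{fail}$ does not fire, the number of tokens on $\mathit{load}$ is the number of cells, plus one if a machine state is marked.

*The formula.* Put $\mathit{top}=\mathit{top}_1\vee\mathit{top}_2$ and $\mathit{cell}=\bigvee_{i,x}\mathit{cell}_{i,x}$, and let
$$\mathit{up}=\mathit{top}\wedge\mathsf X\,\mathit{cell}\wedge\mathsf{XX}\,\mathit{pool},\qquad\mathit{down}=\mathit{pool}\wedge\mathsf X\,\mathit{cell}\wedge\mathsf{XX}\,\mathit{top}.$$
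The following formula is admissible and independent of the machine:
$$(\Diamond\Box\,\mathit{load}\rightarrow\Box\Diamond\,\mathit{fail})\rightarrow\Big((\Box\neg\mathit{fail}\wedge\Box\Diamond\,\mathit{begin})\rightarrow\mathbb A\,\mathsf E(\mathsf G\neg\mathit{up}\wedge\mathsf{GF}\,\mathit{down})\Big).$$
An execution violates it iff both of the following hold:

- (i) $\mathit{fail}$ never fires, $\mathit{begin}$ fires infinitely often, and $\mathit{load}$ is empty infinitely often.
- (ii) On every path from the unique root on which $\mathit{up}$ never holds, $\mathit{down}$ holds only finitely often.

We show that such an execution exists iff $q_f$ is reachable.

*From a computation to a violation.* Take a computation that reaches $q_f$ with empty stacks and uses stack heights of at most $L$. Generate $2L$ pool tokens, and assign each *level* $1,\dots,L$ to two of them. The two initial top tokens get level $0$. Repeat the computation forever between $\mathit{begin}$ and $\mathit{finish}$, always popping the most recent cell of the stack concerned.

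A push to height $j$ consumes a top token of level $j-1$ and a pool token of level $j$, and produces a top token of level $j$. The matching pop consumes a top token of level $j$, and produces a pool token of level $j$ and a top token of level $j-1$. A suitable pool token is always available, since each stack holds at most one of each level.

Condition (i) holds. Between consecutive pool or top tokens on a path, the level increases by one at $\mathit{up}$, decreases by one at $\mathit{down}$, and is unchanged otherwise. This gives (ii).

*From a violation to a computation.* Take an execution satisfying (i) and (ii). Define a graph $H$ on its pool and top tokens, with three kinds of edges:

- *carry edges* for the paths $\mathit{pool}\to\mathit{top}$, $\;\mathit{top}\to\mathit{pool}$, and $\mathit{top}\to\mathit{cell}\to\mathit{top}$;
- *key edges* for the paths $\mathit{pool}\to\mathit{cell}\to\mathit{pool}$;
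- *down edges* for the paths $\mathit{pool}\to\mathit{cell}\to\mathit{top}$.

Each vertex has at most one outgoing carry edge. It has exactly one incoming carry edge, unless it was produced by $\mathit{more}$ or $\mathit{ready}$, in which case it has none. Since $\mathit{begin}$ fires, $\mathit{more}$ fires only finitely often. The carry edges therefore partition the vertices into finitely many paths, each starting at a successor of a token on $\mathit{gen}$.

Consequently, every infinite path of $H$ can be extended backwards to a path of the flow graph that starts at the root and never satisfies $\mathit{up}$. By (ii), no path of $H$ has infinitely many down edges.

Write $v\succ v'$ if some path from $v$ to $v'$ in $H$ contains a down edge. This relation has no infinite descending chain, so it defines the ordinal rank
$$\mathit{rk}(v)=\sup\{\mathit{rk}(v')+1\mid v\succ v'\}.$$
Ranks do not increase along edges, and they strictly decrease along down edges. On each of the finitely many carry paths, the rank decreases only finitely often. Thus only finitely many carry edges change the rank.

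Choose a cut in which $\mathit{load}$ is empty, later than $\mathit{ready}$ and later than the consumption of the sources of all these edges. From this cut on, carry edges preserve ranks. The cut contains no cells, and $\mathit{wait}$ is marked. By (i), it is followed by $\mathit{begin}$, a finite sequence of instructions leading from $q_0$ to $q_f$, and $\mathit{finish}$. We show that each pop in this sequence takes the most recent cell of its stack.

Fix a stack $i$, and let $c_1,\dots,c_n$ be its current cells in order of creation. We maintain the following invariant:

> There are ordinals $x_0<x_1<\dots<x_n$ such that the current token on $\mathit{top}_i$ has rank $x_n$, and each $c_j$ was created from a pool token of rank $x_j$ and a top token of rank $x_{j-1}$.

Initially $n=0$, and the invariant holds.

Suppose a push creates $c_{n+1}$ from a pool token of rank $x_{n+1}$. By a carry edge, the new top token has rank $x_{n+1}$. The cell $c_{n+1}$ is eventually popped, because $\mathit{load}$ is empty infinitely often. The top token produced at that time has rank $x_n$ by a carry edge, and rank less than $x_{n+1}$ by a down edge. Hence $x_n<x_{n+1}$, and the invariant is preserved.

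Suppose a pop takes $c_j$. The pool token it produces has rank $x_n$ by a carry edge, and rank at most $x_j$ by a key edge. Hence $j=n$. By a carry edge, the new top token has rank $x_{n-1}$, so the invariant is again preserved.

The instructions therefore form a computation of the machine from $q_0$, with initially empty stacks, to $q_f$. ∎
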